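\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cm}{c_{\mathrm m}}
\newcommand{\csh}{c_{\mathrm s}}
\newcommand{\cre}{c_{\mathrm r}}
\newcommand{\TW}{T^*_{\mathcal W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Symmetric Reduce Assignments in Distributed Computation with Limited Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the execution time of a MapReduce task on $K$ servers with limited total storage, where each output function is computed by $s$ servers. Cao \emph{et al.} characterized the minimum execution time under a weakly symmetric Reduce assignment. We allow arbitrary Reduce assignments, assuming that the number of files is large and that the number of functions permits every weakly symmetric assignment. We prove that the weakly symmetric optimum is within a factor $4/3$ of the unrestricted optimum, for every $K$, $s$, storage size and cost vector. We also prove that the worst-case factor tends to exactly $8/7$ as $s\to\infty$. The main tool for the sharp constant is a new converse on the communication load, which needs no balance in the files or in the functions. For $s\ge2$, we show that weak symmetry is lossless for all task and system parameters if and only if $s\ge K-1$. Finally, we find the unrestricted optimum exactly when $s$ divides $K$, in a range of large storage sizes and of costs.
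\end{abstract}

\section{Introduction}

Coding can shorten the data exchange in distributed computing. In the coded distributed computing (CDC) scheme of Li \emph{et al.} \cite{Li}, each file is mapped by $r$ servers, and the output functions are spread evenly over all sets of $s$ servers. For $s=1$ and unlimited resources, Yu \emph{et al.} \cite{Yu} minimized the total execution time by adding ``helpers'', which map and shuffle but do not reduce. Cao \emph{et al.} \cite{Cao} treated limited servers and storage for every $s$. Their main theorem states that a hybrid of the two schemes is optimal among schemes with a \emph{weakly symmetric} Reduce assignment, that is, the assignment of \cite{Li} on a subset of the servers.

Other assignments can have a smaller communication load. Woolsey \emph{et al.} \cite{Woolsey} showed this for $r=s=2$, and Zhang \emph{et al.} \cite{Zhang} found more cases when $s$ divides the number $K$ of servers. The converses in both papers hold for the proposed placement and assignment. Xu and Tao \cite{Xu} designed unbalanced assignments for heterogeneous servers. For a placement and an assignment that are fixed in advance, a counting bound is available \cite{Yu,Krishnan}, and Wang and Wu \cite{Wang} gave conditions under which it is met. These results do not say how far the execution time of \cite{Cao} is from the optimum over all assignments.

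This leaves three questions. 1) How much time can weak symmetry lose? 2) When does it lose nothing? 3) When can the unrestricted optimum be found exactly?

We work with many files, and with a number of functions for which all weakly symmetric assignments exist. We first show that the loss is a factor of at most $4/3$, and that its worst-case value tends to $8/7$ as $s\to\infty$. The factor tends to $1$ if $K/s$ and the storage grow and the storage holds at least $s$ copies of the input. The last two results rest on a new converse, in which the servers are put in a random order whose rates solve a concave maximization problem. Next, we show that the load of \cite{Li} can be lowered for all $2\le r,s\le K-2$ when the number of functions is suitably divisible. This leads to an answer to the second question for $s\ge2$. Lastly, we improve the Shuffle phase of \cite{Zhang} and prove that the result is optimal over all assignments in a range of large storage sizes and of costs.

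\section{Problem Formulation}

We use the model of \cite{Cao}. There are $N$ files, $Q$ output functions and $K$ nodes. Each pair of a function and a file gives an intermediate value of $V$ bits. As in \cite{Li,Yu}, these values are independent and uniform.

\subsubsection{Map Phase}
Node $k$ stores a set $\mathcal M_k$ of files and computes all their intermediate values. Every file is stored somewhere, and $\sum_k|\mathcal M_k|\le M$.

\subsubsection{Shuffle Phase}
Node $k$ broadcasts $\ell_k$ bits, which may be any function of the values it has computed.

\subsubsection{Reduce Phase}
Node $k$ is assigned a set $\mathcal W_k$ of functions and must recover all their intermediate values. Every function is assigned to exactly $s$ nodes. No other condition is placed on the sets $\mathcal W_k$.

\begin{definition}[Loads and Execution Time]
For a scheme, let
\[
p=\max_k\frac{|\mathcal M_k|}{N},\qquad y=\max_k\frac{|\mathcal W_k|}{Q},\qquad r=\sum_k\frac{|\mathcal M_k|}{N},\qquad L=\frac{\sum_k\ell_k}{NQV}.
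\]
Given costs $\cm,\csh,\cre>0$, its execution time is $T=\cm p+\csh L+\cre Qy$.
\end{definition}

With $\mu\triangleq\min\{M/N,K\}$, every scheme satisfies $1\le r\le\mu$, $p\ge r/K$ and $y\ge s/K$.

\begin{definition}[Weakly Symmetric Assignment \cite{Cao}]
An assignment is weakly symmetric if there are $n\ge s$ nodes, called solvers, such that every set of $s$ solvers receives its own batch of $Q/\binom ns$ functions. The other nodes are helpers.
\end{definition}

Throughout, $Q$ is a multiple of $\binom ns$ for all $s\le n\le K$. We take $N$ and $V$ to be large, in the following sense.

\begin{definition}[Minimum Execution Times]
Fix $K,s,Q,M/N$ and the costs. Then $T^*(s)$ is the infimum of $T$ over $N$, $V$ and all schemes, and $\TW(s)$ is the same infimum over schemes with a weakly symmetric assignment.
\end{definition}

The quantity $\TW(s)$ is the subject of \cite[Theorem~1]{Cao}. Our proofs use only its definition.

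Choose a file and a function independently and uniformly. Let $\cA$ be the set of nodes storing the file and $\cP$ the set of nodes reducing the function. Put $j=|\cA|$ and $i=|\cA\cap\cP|$, and define
\[
g(j,i)\triangleq\frac{|\cP\setminus\cA|}{|\cA\cup\cP|-1}=\frac{s-i}{j+s-1-i},
\]
where $0/0=0$ here and below. For integers $1\le j\le n$ and $s\le n$, the CDC scheme \cite{Li} on $n$ solvers stores each file $j$ times and achieves $p=j/n$, $y=s/n$ and the load
\begin{equation}\label{eq:L1}
L_1(j,s,n)=\E\,g(j,i),
\end{equation}
where $\cA$ and $\cP$ are independent uniform sets of $j$ and $s$ solvers. This is the function $L_1$ of \cite{Cao}.

\section{Motivation and Examples}

The first example shows that the choice of assignment matters even when all nodes carry equal loads.

\begin{example}
Let $K=6$, $s=3$ and $r=4$. The CDC scheme has $p=2/3$, $y=1/2$ and load $L_1(4,3,6)=\frac4{20}\cdot\frac25+\frac{12}{20}\cdot\frac14=0.23$. Now give half of the functions to Nodes $1,2,3$ and the rest to Nodes $4,5,6$. With the same $p$, $y$ and $r$, the scheme of \cite{Zhang} has load $0.25$, and the scheme of Section~\ref{sec:group} has load $0.2$.
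\end{example}

The converse of \cite{Cao} merges the helpers into one node and then applies the counting bound $L\ge\E g$ (Lemma~\ref{lem:count} below). The next example shows the weakness of this approach for unbalanced assignments.

\begin{example}
Let $s=1$, let $r$ be an integer, and let $K=2r$. Node~$1$ alone stores half of the files, and all other nodes store the other half, so $p=1/2$. Node~$1$ reduces all but a small fraction of the functions, and the other nodes share the rest. There are no helpers to merge, and $\E g$ is close to $1/(4r-2)$. For large $r$, this is about half of the CDC load $L_1(r,1,K)=1/(2r)$ at the same $p$ and $r$. Theorem~\ref{thm:conv} shows that every scheme with these values of $p$ and $r$ has $L\ge1/(2r+2)$.
\end{example}

\section{Main Result}

\begin{theorem}\label{thm:main}
In the model of Section II, the following hold.
\begin{enumerate}
\item[(a)] For all $K$, $s$, $\mu$ and all costs,
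\[
\tfrac34\,\TW(s)\le T^*(s)\le\TW(s).
\]
\item[(b)] For $s\ge2$, let $\Gamma(s)$ be the supremum of $\TW(s)/T^*(s)$ over all other parameters. Then
\[
\frac87-\frac{12}{7(s+1)}\le\Gamma(s)\le\frac87\cdot\frac{s+1}{s-1}.
\]
In particular, $\Gamma(s)\to8/7$ as $s\to\infty$.
\item[(c)] Along any sequence of systems with $K/s\to\infty$, $\mu\to\infty$ and $\mu\ge s$, and with arbitrary costs, $\TW(s)/T^*(s)\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:time}, and Section~\ref{sec:sym} for the lower bound in (b).
\end{proof}

Parts (b) and (c) use the following converse.

\begin{theorem}\label{thm:conv}
Every scheme, with any file placement and any Reduce assignment, satisfies
\begin{equation}\label{eq:conv}
L\ge\frac{s}{r+s}\Big(1-\min\Big\{p,\frac{ry}{s}\Big\}\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:closed}
T^*(s)\ge\min\Big\{\cm+\cre\frac{sQ}{\mu},\ \min_{1\le r\le\mu}\Big[\cm\frac rK+\csh\frac{s(K-r)}{K(r+s)}+\cre\frac{sQ}{K}\Big]\Big\}.
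\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:load}.
\end{proof}

\begin{theorem}\label{thm:strict}
For all integers $2\le r,s\le K-2$ and suitably divisible $Q$, there is a scheme that stores every file $r$ times and has $p=r/K$, $y=s/K$ and $L<L_1(r,s,K)$. Moreover, for $2\le s\le K$, the equality $T^*(s)=\TW(s)$ holds for all $Q$, $\mu$ and costs if and only if $s\ge K-1$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pert} for the scheme and Section~\ref{sec:sym} for the second statement.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $K=Gs$ with integers $G,s\ge2$. For each $t\in\{1,\dots,G-1\}$ there is a scheme with $r=ts+1$, $p=r/K$, $y=s/K$ and
\begin{equation}\label{eq:group}
L=\frac1G\Big(\frac{G-t-1}{t+1}+\frac{s-1}{(t+1)s-1}\Big).
\end{equation}
If $\mu\ge K-s+1$ and $\cm\le\frac{\csh s}{K-1}\le\cm+\frac{\cre sQ}{\mu}$, then
\begin{equation}\label{eq:exact}
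T^*(s)=\cm\frac{\mu}{K}+\csh\frac{s(K-\mu)}{K(K-1)}+\cre\frac{sQ}{K}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:group} for achievability and Section~\ref{sec:time} for the converse.
\end{proof}

\begin{remark}
The placement and assignment behind \eqref{eq:group} are those of Zhang \emph{et al.} \cite{Zhang}, who achieve the load $\frac{G-t}{G(t+1)}$. Their Theorem~2 gives \eqref{eq:group} as a lower bound for that design, so the gap between their two bounds is closed.
\end{remark}

\begin{remark}
We do not determine $T^*(s)$ exactly for all parameters, and we do not claim that $4/3$ is the best uniform constant. By Theorem~\ref{thm:main}(b), it cannot be replaced by a number below $8/7$.
\end{remark}

\section{Achievable Schemes}

\subsection{Weakly symmetric schemes}\label{sec:ws}

Put $m_j=j+s-1$ and $f_j=s/m_j$.

\begin{lemma}\label{lem:g}
For integers $j\ge1$ and $0\le i\le\min\{j,s\}$,
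\begin{align}
f_j-\frac{i}{\max\{m_j,2s-1\}}\le g(j,i)&\le f_j,\label{eq:g1}\\
g(j,i)&\le f_j-\frac{i}{m_j}+\frac{i(s-i)}{j\,m_j},\label{eq:g2}\\
g(j,i)&\le\frac43f_j-\frac{i}{2s-1}\qquad\text{if $s\ge2$ and $j\le s$.}\label{eq:g3}
\end{align}
\end{lemma}
\begin{proof}
If $i=s$, then $j\ge s$ and $g=0=f_j-i/m_j$, which gives all the claims. If $i<s$, then $m_j-i\ge\max\{j,s-1\}$ and
\[
g=f_j-\frac{i(j-1)}{m_j(m_j-i)}=f_j-\frac{i}{m_j}+\frac{i(s-i)}{m_j(m_j-i)}.
\]
The first form gives $g\le f_j$. It also gives the lower bound in \eqref{eq:g1} for $j<s$, because then $\frac{j-1}{m_j}\le\frac{s-1}{2s-1}$. The second form gives that lower bound for $j\ge s$, and it gives \eqref{eq:g2}.

In \eqref{eq:g3} we have $m_j\le2s-1$. For $s\ge3$, use the second form and $i(s-i)\le\lfloor s^2/4\rfloor\le s(s-1)/3$. For $s=2$, the case $i=0$ is trivial, and $g(1,1)=1=\frac43-\frac13$ and $g(2,1)=\frac12\le\frac89-\frac13$.
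\end{proof}

Given a rational $r\in[1,\mu]$, define
\[
r_0=\lfloor r\rfloor,\qquad \beta=r-r_0,\qquad \gamma=r/s,\qquad \rho=r/K,\qquad C=\cm+\cre Q/\gamma .
\]
Let $J$ equal $r_0+1$ with probability $\beta$ and $r_0$ otherwise, and let $\bar f=\E f_J$. We use two kinds of weakly symmetric schemes, both within the storage limit.
\begin{itemize}
\item For $\max\{s,r\}\le n\le K$, the scheme $\mathsf S_n$ runs CDC on $n$ solvers. A fraction $\beta$ of the files has $r_0+1$ copies, and the rest have $r_0$. Its triple $(p,y,L)$ is $(r/n,\,s/n,\,L^{(n)})$, where $L^{(n)}=\E L_1(J,s,n)$. Its time is $Cr/n+\csh L^{(n)}$.
\item For $s\le n\le\mu$, the scheme $\mathsf F_n$ stores all files on each of $n$ solvers. Its triple is $(1,\,s/n,\,0)$.
\end{itemize}

In \eqref{eq:L1} with $n\ge2$, we have $\E i=sj/n$ and $\E[i(s-i)]=\frac{s(s-1)j(n-j)}{n(n-1)}$. So \eqref{eq:g2} gives
\begin{equation}\label{eq:L1up}
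L_1(j,s,n)\le f_j\Big(1-\frac jn\Big)\Big(1+\frac{s-1}{n-1}\Big)\le f_j\Big(1-\frac jn+\frac{s-1}{4j-2}\Big).
\end{equation}
The last step holds because $n(n-1)-(4j-2)(n-j)=(n-2j)(n-2j+1)\ge0$.

For $s\ge2$, the function $g=1-\frac{j-1}{m_j-i}$ is concave in $i$, so $L_1(j,s,n)\le\frac{s(1-j/n)}{s-1+j(1-s/n)}$. For $j\ge r_0$, this denominator is at least $\frac{s-1}{s+1}\big(s+r(1-s/n)\big)$. Averaging over $J$ gives
\begin{equation}\label{eq:F}
L^{(n)}\le\frac{s+1}{s-1}\,F\Big(\frac rn\Big),\qquad F(u)\triangleq\frac{1-u}{1+\gamma-u}.
\end{equation}

\subsection{The grouped scheme}\label{sec:group}

We prove achievability in Theorem~\ref{thm:exact}. Only the second Shuffle step differs from \cite{Zhang}.

\subsubsection{Map phase}
Divide the nodes into $G$ groups of size $s$. Divide the files evenly into batches $(\cH,v)$, where $\cH$ is a set of $t$ groups and $v$ is a node outside these groups. The batch is stored by $v$ and by all nodes of the groups in $\cH$. Thus $r=ts+1$, and $p=r/K$ by symmetry.

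\subsubsection{Reduce phase}
Each group receives its own $Q/G$ functions. This is possible because $G$ divides $\binom Ks$. Let $U(h,\cH,v)$ be the concatenation of the intermediate values for the functions of group $h$ and the batch $(\cH,v)$. It has to be delivered only if $h\notin\cH$.

\subsubsection{Shuffle phase}
The first step treats $v\notin h$. For each set $\cB$ of $t+1$ groups and each node $v$ outside them, $v$ sends $\bigoplus_{h\in\cB}U(h,\cB\setminus\{h\},v)$. A node of group $h\in\cB$ knows every term except the one it needs. This delivers a fraction $(G-t-1)/G$ of all values at a cost of $1/(t+1)$ each.

The second step treats $v\in h$, which covers a fraction $1/G$ of all values. Fix a set $\cB$ of $t+1$ groups, and consider its $\ell=(t+1)s$ nodes. For $v\in h\in\cB$, put $W_v=U(h,\cB\setminus\{h\},v)$. The other $s-1$ nodes of $h$ need $W_v$, and the rest of the $\ell$ nodes know it. Split $W_v$ into $\ell-1$ equal pieces: $W_{v,1},\dots,W_{v,s-1}$, and one piece $W_v^u$ for each node $u$ in another group of $\cB$. Denote the nodes of $h$ by $h_0,\dots,h_{s-1}$. Each of the $\ell$ nodes $u$ sends
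\[
W_{u,e}\oplus\bigoplus_{h\in\cB:\,u\notin h}\big(W^u_{h_0}\oplus W^u_{h_e}\big),\qquad e=1,\dots,s-1 .
\]
A node in the group of $u$ knows the sum over $h$ and obtains $W_{u,e}$. A node $v$ in another group $h$ obtains $W^u_{h_0}\oplus W^u_{h_e}$ for every $e$. Since it knows $W^u_v$, it recovers all of $W^u_{h_0},\dots,W^u_{h_{s-1}}$. Hence $\ell(s-1)$ transmissions deliver $\ell(\ell-1)$ pieces, which proves \eqref{eq:group}.

For $t=G-1$ we have $r=K-s+1$ and $L=\frac{s(K-r)}{K(K-1)}$. Applying this scheme to part of the files and storing the others on all nodes achieves \eqref{eq:exact}.

\subsection{The perturbed scheme}\label{sec:pert}

We prove the first statement of Theorem~\ref{thm:strict}. As in \cite{Li,Wang}, the values are shuffled separately for each set $\cA\cup\cP$. We use the following result.

\begin{lemma}[{\cite[Theorems 1 and 2]{Courtade}}]\label{lem:cde}
Suppose that $\ell$ nodes on a broadcast link jointly hold a set of packets over a large field. Let $R_k\ge0$ be integers such that, for every nonempty proper subset $\cB$ of the nodes, $\sum_{k\in\cB}R_k$ is at least the number of packets held only by nodes in $\cB$. Then all nodes can recover all packets if each Node $k$ sends $R_k$ linear combinations of its own packets.
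\end{lemma}

For a set $\cS$ of nodes, let $\chi(\cS)=(\one_{1\in\cS}-\one_{2\in\cS})(\one_{3\in\cS}-\one_{4\in\cS})$. Take a small rational $\delta>0$. Store a fraction $(1+\delta\chi(\cA))/\binom Kr$ of the files on each $r$-set $\cA$. Assign a fraction $(1+\delta\chi(\cP))/\binom Ks$ of the functions to each $s$-set $\cP$. Swapping $1$ with $2$, or $3$ with $4$, changes the sign of $\chi$, and every node is fixed by one of these swaps. So the fractions sum to one, $p=r/K$ and $y=s/K$.

\subsubsection{The load $\E g$ is achievable}
Fix a set $\cS$ of size $\ell>r$ that occurs as $\cA\cup\cP$, and consider the values with $\cA\cup\cP=\cS$. Let $D_k$ be the number of them that Node $k\in\cS$ lacks, and put
\[
R_k=\frac{\sum_{k'\in\cS}D_{k'}}{\ell-1}-D_k .
\]
The conditions of Lemma~\ref{lem:cde} with $|\cB|=\ell-1$ hold with equality. For $\delta=0$, every $r$-subset of $\cS$ is the storage set of the same number $e>0$ of these values, so $R_k=e\binom{\ell-1}{r}/(\ell-1)>0$. The conditions with $|\cB|=b\le\ell-2$ are then strict, because $r\ge2$ implies $\binom br/b<\binom{\ell-1}{r}/(\ell-1)$. By continuity, these conditions and $R_k>0$ also hold for small $\delta$. Splitting each value into $\ell-1$ packets makes all counts integers. The total $\sum_kR_k=\sum_kD_k/(\ell-1)$ charges $(\ell-r)/(\ell-1)=g$ to each value.

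\subsubsection{The load is smaller than $L_1$}
Let $\E_0$ denote expectation for $\delta=0$. The terms of $\E g$ that are linear in $\delta$ vanish by symmetry, so
\[
\E g=L_1(r,s,K)+\delta^2\,\E_0[\chi(\cA)\chi(\cP)g(r,i)].
\]
The event $\chi(\cA)\chi(\cP)\ne0$ has positive probability because $2\le r,s\le K-2$. Condition on it and on $i_0=|\cA\cap\cP\cap\{5,\dots,K\}|$. Then $i=i_0+B_1+B_2$ and $\chi(\cA)\chi(\cP)=(-1)^{B_1+B_2}$, where $B_1,B_2$ are independent fair bits. The conditional expectation is
\[
\tfrac14\big(g(r,i_0)-2g(r,i_0+1)+g(r,i_0+2)\big).
\]
It is negative, because $g(r,i)=1-\frac{r-1}{m_r-i}$ is strictly concave in $i$ for $r\ge2$.

\section{Converse Proof}

Fix an arbitrary scheme with parameters $p,y,r,L,T$, and use the notation of Section~\ref{sec:ws} for its $r$. Define
\[
x=\E i/s,\qquad z=\min\{p,\gamma y\}.
\]
Since $\E i=\sum_k\Pr(k\in\cA)\Pr(k\in\cP)\le\min\{ps,yr\}$, we have
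\begin{equation}\label{eq:z}
x\le z,\qquad \rho\le z\le\min\{1,\gamma\},\qquad T\ge Cz+\csh L .
\end{equation}
Also, $\E\varphi(j)\ge\E\varphi(J)$ for every convex $\varphi$. Indeed, $\E j=\E J$, and at every integer $\varphi$ lies on or above the line through its values at $r_0$ and $r_0+1$.

\subsection{Lower bounds on the communication load}\label{sec:load}

We begin with the known counting bound, written in our notation.

\begin{lemma}[{\cite[Lemma 1]{Yu}; see also \cite{Krishnan}}]\label{lem:count}
Every scheme, with any placement and assignment, satisfies $L\ge\E\,g(j,i)$.
\end{lemma}

Together with \eqref{eq:g1} and the convexity of $f_j$, it gives
\begin{equation}\label{eq:lin}
L\ge\bar f-f_s z .
\end{equation}
Next, $i\le j$ implies $(s-i)(m_j-i)\le sm_j-(2s-1)i$. By the Cauchy--Schwarz inequality, $(\E[s-i])^2\le\E g\cdot\E[(s-i)(m_j-i)]$. Hence, if $x<1$,
\begin{equation}\label{eq:cs}
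L\ge\frac{s(1-x)^2}{r+s-1-(2s-1)x}.
\end{equation}

The next lemma is the standard acyclic bound of index coding, used for caching in \cite{Wan} and for distributed computing in \cite{Woolsey}.

\begin{lemma}\label{lem:order}
For every ordering of the nodes,
\[
L\ge\Pr(\text{the first node of }\cA\cup\cP\text{ is not in }\cA).
\]
\end{lemma}
\begin{proof}
Call an intermediate value hidden if this event holds for it. Give an observer all messages and all values that are not hidden, and go through the nodes in order. Any hidden value computed by the current node is required by an earlier node, so by induction the observer has decoded it. The observer can therefore run the decoder of the current node. In the end it knows all hidden values, so the messages contain at least $V$ bits per hidden value.
\end{proof}

Nonuniform averages over orderings were used for caching with unequal memories in \cite{Ibrahim}. The key step here is a choice of average that works for every placement and assignment.

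\begin{lemma}\label{lem:key}
Let $\cA$ and $\cP$ be independent random nonempty sets of nodes with $|\cP|=s$. Let $p_k=\Pr(k\in\cA)$, $p=\max_kp_k$ and $r=\sum_kp_k$. Then some ordering satisfies
\[
\Pr(\text{the first node of }\cA\cup\cP\text{ is not in }\cA)\ge\frac{s(1-p)}{r+s}.
\]
\end{lemma}
\begin{proof}
The maximum of the left side over all orderings is continuous in the law of $\cA$, and so is the right side. We may therefore assume that all $p_k>0$. For rates $\lambda_k\ge0$, put
\[
a=\sum_{k\in\cA}\lambda_k,\qquad b=\sum_{k\in\cP}\lambda_k,\qquad c=\sum_{k\in\cA\cap\cP}\frac{\lambda_k}{p_k}.
\]
Choose $\lambda$ to maximize $\Phi=\E\frac{b}{1+b}$ on the compact set where $\E a=\sum_k\lambda_kp_k=1$. The choice $\lambda_k=1/r$ shows that $\Phi\ge s/(r+s)$. By the first-order conditions, there is $\kappa\ge0$ such that
\[
\E\frac{\one_{k\in\cP}}{(1+b)^2}=\kappa p_k\qquad\text{whenever }\lambda_k>0 .
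\]
With independence, this gives
\begin{equation}\label{eq:kkt}
\E[c\mid\cP]=b,\qquad \E\Big[\frac{c}{(1+b)^2}\,\Big|\,\cA\Big]=\kappa a .
\end{equation}

Order the nodes by independent exponential times with rates $\lambda_k$, and put the nodes of rate zero last. Given $\cA$ and $\cP$, the event in the lemma has probability at least
\begin{equation}\label{eq:race}
\frac{\sum_{k\in\cP\setminus\cA}\lambda_k}{\sum_{k\in\cA\cup\cP}\lambda_k}\ge\frac{b}{a+b}-p\,\frac{c}{a+b}.
\end{equation}
Since $a$ is independent of $b$ and has mean one, Jensen's inequality gives $\E\frac b{a+b}\ge\Phi$. For the other term, $c=0$ when $a=0$, and for $a>0$,
\[
\frac1{1+b}+\frac{1-a}{a(1+b)^2}-\frac1{a+b}=\frac{b(1-a)^2}{a(1+b)^2(a+b)}\ge0 .
\]
Multiplying by $c$ and using \eqref{eq:kkt}, we get
\[
\E\frac{c}{a+b}\le\Phi+\kappa\,\E[(1-a)\one_{a>0}]=\Phi+\kappa\big(\Pr(a>0)-1\big)\le\Phi .
\]
So the right side of \eqref{eq:race} has mean at least $(1-p)\Phi$. Some fixed ordering does at least as well as the random one.
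\end{proof}

Lemmas~\ref{lem:order} and~\ref{lem:key} give $L\ge s(1-p)/(r+s)$. Since $\E[i\mid\cA]\le yj$, Lemma~\ref{lem:count} and Jensen's inequality give
\[
L\ge\E\frac{s-i}{j+s}\ge\E\frac{s-yj}{j+s}\ge\frac{s-yr}{r+s}.
\]
This proves \eqref{eq:conv}, that is, $L\ge(1-z)/(1+\gamma)$. Substituting it in \eqref{eq:z} gives a bound that is linear in $z\in[\rho,1]$, so
\begin{equation}\label{eq:two}
T\ge Cz+\csh\frac{1-z}{1+\gamma}\ge\min\Big\{C,\ C\rho+\csh\frac{1-\rho}{1+\gamma}\Big\}.
\end{equation}
This implies \eqref{eq:closed}, and Theorem~\ref{thm:conv} is proved.

\subsection{Lower bounds on the execution time}\label{sec:time}

\subsubsection{The factor $4/3$}
Execution time is linear in $(p,y,L)$. For Theorem~\ref{thm:main}(a) it therefore suffices to find a convex combination $(p',y',L')$ of the triples in Section~\ref{sec:ws} with
\begin{equation}\label{eq:dom}
p'\le\tfrac43p,\qquad y'\le\tfrac43y,\qquad L'\le\tfrac43L .
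\end{equation}
One of the schemes in the combination then has time at most $\frac43T$. If $r=K$, the scheme $\mathsf F_K$ works, so assume $r<K$.

\emph{Case $r<s$.} Suppose first that $\frac43z\ge\gamma$. The triple of $\mathsf S_s$ is $(\gamma,1,\frac{s-r}{s-1})$. It satisfies \eqref{eq:dom} by Lemma~\ref{lem:count}, because $g=1-\frac{j-1}{m_j-i}\ge\frac{s-j}{s-1}$.

Otherwise, combine $\mathsf S_K$ and $\mathsf S_s$ so that $p'=\gamma y'=\frac43z$. Since $J\le s$, inequality \eqref{eq:g3} gives $L^{(n)}\le\frac43\bar f-f_sr/n$. Thus $L'\le\frac43(\bar f-f_sz)\le\frac43L$ by \eqref{eq:lin}.

\emph{Case $r\ge s$.} Put $m=r+s-1$, $\tilde r=r-\frac12$ and $H=1+0.138(2s-1)/\tilde r$. We first prove that
\begin{equation}\label{eq:H}
\frac ms L^{(n)}+\frac rn\ \le\ H\ \le\ \frac43\Big(\frac msL+z\Big)\qquad\text{for } r_0+1\le n\le K.
\end{equation}

For the right inequality, let $w=\sqrt{(r-s)/m}$, so that $1-w^2=(2s-1)/m$. If $x<1$, then \eqref{eq:cs} gives
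\[
\frac msL+z\ge1-\frac{w^2x(1-x)}{1-x+w^2x}\ge1-\frac w4 ,
\]
because $1-x+w^2x\ge2w\sqrt{x(1-x)}\ge4wx(1-x)$. For $x=1$ the final bound is trivial. So the right side of \eqref{eq:H} is at least $1+(1-w)/3$. With $\tilde s=s-\frac12$,
\[
1-w=\frac{2s-1}{m(1+w)}=\frac{2s-1}{\tilde r+\tilde s+\sqrt{\tilde r^2-\tilde s^2}}\ge\frac{2s-1}{(1+\sqrt2)\,\tilde r}.
\]
The inequality follows from $1/(3+3\sqrt2)>0.138$.

For the left inequality, let $X=m/(J+s-1)$ and $Y=\tilde r/(J-\frac12)$. Each has the form $Z=(A+\beta)/(A+J-r_0)$ with $A\ge r_0-\frac12$, and
\begin{equation}\label{eq:Z}
\E Z=1+\frac{\beta(1-\beta)}{A(A+1)},\qquad \operatorname{Var}Z\le\frac1{4A^2}.
\end{equation}
Use \eqref{eq:L1up} and $X(1-\frac Jn)=(1+\frac{s-1}{n})X-\frac mn$. The left side of \eqref{eq:H} is then at most $1+(\Delta_1+\Delta_2)/\tilde r$, where
\[
\Delta_1=\Big(1+\frac{s-1}{n}\Big)\frac{\tilde r\,\beta(1-\beta)}{(r_0+s-1)(r_0+s)}\le\frac1{4(r_0+s-1)},\qquad \Delta_2=\frac{s-1}{4}\,\E[XY].
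\]
We check that $\Delta_1+\Delta_2\le0.138(2s-1)$.
\begin{itemize}
\item Let $s=1$, so $\Delta_2=0$. If $r_0\ge2$, then $\Delta_1\le1/8$. If $r_0=1$, put $\xi=\beta-\frac12$. Then $2\Delta_1=(1+\xi)(\frac14-\xi^2)\le\frac14+\frac{|\xi|}4-\xi^2\le\frac{17}{64}$, so $\Delta_1<0.133$.
\item Let $s\ge2$, so $r_0\ge2$ and $\Delta_1\le1/12$. By \eqref{eq:Z}, $\E Z^2\le\big(1+\frac4{15r_0^2}\big)^2+\frac4{9r_0^2}\le1+r_0^{-2}$. Hence $\E[XY]\le1+r_0^{-2}$. Since $s-1\le r_0-1\le r_0^2/4$, we get $\Delta_1+\Delta_2\le\frac1{12}+\frac{s-1}4+\frac1{16}\le0.138(2s-1)$.
\end{itemize}
This proves \eqref{eq:H}.

Now follow the polygonal path through the triples of $\mathsf S_K$, $\mathsf S_{r_0+1}$ and $\mathsf F_{r_0}$. Along it, $p'$ and $y'$ are nondecreasing, and $\frac msL'+p'\le H$. The first two conditions of \eqref{eq:dom} hold at the start. Stop at the last point where both hold. If this is the end of the path, then $L'=0$ and we are done.

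Suppose that $p'=\frac43p$, or that $y'=\frac43y$ on the first segment, where $p'=\gamma y'$. Then $p'\ge\frac43z$, and \eqref{eq:H} gives $L'\le\frac43L$.

The remaining possibility is that $y'=\frac43y$ on the second segment. Since $L^{(r_0+1)}=\frac{(1-\beta)s}{r_0(r_0+1)}$, we have
\[
L'=\frac{(1-\beta)e}{r_0},\qquad\text{where } e=s-y'r_0\in\Big[0,\frac s{r_0+1}\Big].
\]
The function $\varphi(j)=\max\{s-yj,0\}/m_j$ is convex. By Lemma~\ref{lem:count} and $g\ge(s-i)/m_j$, we have $L\ge\E\varphi(j)\ge(1-\beta)\varphi(r_0)$. Therefore
\[
\frac43L\ge(1-\beta)\frac{e+s/3}{r_0+s-1}\ge L',
\]
where the last step uses $\frac{e(s-1)}{r_0}\le\frac{s(r_0-1)}{r_0(r_0+1)}\le\frac s3$. This proves Theorem~\ref{thm:main}(a).

\subsubsection{The factor $8/7$}
Let $s\ge2$, $\tau=\frac{s-1}{s+1}\TW(s)$ and $\psi(u)=Cu+\csh F(u)$. We show that $T\ge\frac78\tau$. By \eqref{eq:F}, the scheme $\mathsf S_K$ gives $\tau\le\psi(\rho)$. If $r<s$, the scheme $\mathsf S_s$ gives $\tau\le\psi(\gamma)$. If $r\ge s$, the scheme $\mathsf F_{r_0}$ has time at most $Cr/r_0\le C(s+1)/s$, so $\tau\le C=\psi(1)$. Since $\psi$ is concave,
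\begin{equation}\label{eq:psi}
\psi(u)\ge\tau\qquad\text{for }\rho\le u\le\min\{1,\gamma\}.
\end{equation}

\emph{Case $r\ge s$.} Put $\eta=\rho/(1+\gamma)\le\rho/2$. Then
\[
C\rho+\csh\frac{1-\rho}{1+\gamma}=(1-\eta)\psi(\rho)+\eta\rho\,\psi(1)\ge\Big(1-\frac{\rho(1-\rho)}2\Big)\tau\ge\frac78\tau .
\]
Together with $C\ge\tau$ and \eqref{eq:two}, this gives $T\ge\frac78\tau$.

\emph{Case $r<s$.} By \eqref{eq:cs}, $L\ge(1-x)^2/(1+\gamma-2x)$. This expression is nonincreasing on $[0,\gamma]$, so we may replace $x$ by $z$. Put
\[
D=(1+\gamma-2z)(1-z+\gamma z),\qquad \zeta=\gamma z(1-z)/D .
\]
The two factors of $D$ are at least $1-z$ and $\gamma z$, so $0\le\zeta\le1$. Direct calculation gives
\[
F(z)-\frac{(1-z)^2}{1+\gamma-2z}=\frac{z(1-z)(\gamma-z)}{(1+\gamma-z)(1+\gamma-2z)}=\zeta\Big(F(z)-\frac z\gamma F(\gamma)\Big).
\]
By \eqref{eq:z} and \eqref{eq:psi}, it follows that
\[
T\ge(1-\zeta)\psi(z)+\frac{\zeta z}{\gamma}\psi(\gamma)\ge\Big(1-\frac{z(1-z)(\gamma-z)}{D}\Big)\tau .
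\]
Finally, $D-2(\gamma-z)=(1-\gamma)\big(1-z(1+\gamma-2z)\big)\ge0$, because $z(1+\gamma-2z)\le2z(1-z)\le\frac12$. Hence $T\ge(1-z(1-z)/2)\tau\ge\frac78\tau$. This proves the upper bound in Theorem~\ref{thm:main}(b).

\subsubsection{The factor $1+o(1)$}
Consider a sequence as in Theorem~\ref{thm:main}(c), and fix $R\ge3$. We show that every scheme has $\TW(s)\le(1+o(1))\frac R{R-2}T$, where $o(1)$ does not depend on the scheme. Letting $R\to\infty$ then proves (c). Since $\mu\ge s$, the scheme $\mathsf F_{\lfloor\mu\rfloor}$ exists, and it gives
\begin{equation}\label{eq:rep}
\TW(s)\le C\mu/\lfloor\mu\rfloor=(1+o(1))C .
\end{equation}

If $r+s\ge R$, then $f_J\le\frac R{R-2}\cdot\frac1{1+\gamma}$. By \eqref{eq:L1up}, $L^{(K)}\le(1+o(1))\frac R{R-2}\cdot\frac{1-\rho}{1+\gamma}$. The claim follows from $\mathsf S_K$, \eqref{eq:rep} and \eqref{eq:two}.

If $r+s<R$, there are three possibilities.
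\begin{itemize}
\item If $z\ge1-1/R$, then $T\ge(1-1/R)C$, and \eqref{eq:rep} applies.
\item If $z\le R^{-2}$, then \eqref{eq:lin}, $\bar f\ge1/R$ and \eqref{eq:g1} give $L\ge(1-1/R)\bar f\ge(1-1/R)L^{(K)}$. So $T$ is at least $1-1/R$ times the time of $\mathsf S_K$.
\item Otherwise, \eqref{eq:two} gives $T\ge(C+\csh)/R^2$. Run CDC on $K$ solvers with $j_0=\lfloor\sqrt\mu\rfloor$ copies of each file. Since $j_0^2\le K$, its time is at most $C\max\{j_0,r\}/K+\csh s/j_0\le(C+\csh)R/j_0$. This is at most $T$ once $j_0\ge R^3$.
\end{itemize}

\subsubsection{The converse of Theorem~\ref{thm:exact}}
Let $\Lambda=\csh s/(K-1)$. Since $|\cA\cup\cP|\le K$, Lemma~\ref{lem:count} gives $\csh L\ge\Lambda(1-z)$. Since $\Lambda\ge\cm$, we have $\Lambda z\le\cm p+(\Lambda-\cm)y\mu/s$. Therefore
\[
T\ge\Lambda+\big(\cre Q-(\Lambda-\cm)\mu/s\big)\,y .
\]
The coefficient of $y$ is nonnegative by assumption. Substituting $y\ge s/K$ gives the right side of \eqref{eq:exact}.

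\subsection{The loss of weakly symmetric assignments}\label{sec:sym}

\subsubsection{Sharpness of $8/7$}
Take $K=2s$, $\mu=s+1$, $\csh=1$ and $\cre Q=2/3$. The grouped scheme with $G=2$ and $t=1$ has $y=1/2$ and $L\le1/4$, so $T^*(s)\le\cm+7/12$.

Consider any scheme with a weakly symmetric assignment on $n$ solvers, so that $y=s/n\in[\frac12,1]$. Apply Lemma~\ref{lem:order} with the solvers in a uniformly random order, followed by the helpers. A file stored on $h$ solvers contributes $\E\frac d{h+d}$, where $d=|\cP\setminus\cA|$. The variable $d$ is hypergeometric, with mean $\bar d=s-yh$ and variance at most $\bar d$. By the Cauchy--Schwarz inequality,
\[
\E\frac d{h+d}\ge\frac{\bar d^{\,2}}{\E[d(h+d)]}\ge\frac{\bar d}{h+\bar d+1}=\frac{s-yh}{s+1+(1-y)h}.
\]
The last expression is convex and decreasing in $h$, and the mean of $h$ over the files is at most $s+1$. Hence $L\ge\frac{1-y}{2-y}-\frac1{s+1}$.

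The function $\frac23y+\frac{1-y}{2-y}$ is concave and equals $\frac23$ at $y=\frac12$ and at $y=1$. So $\TW(s)\ge\frac23-\frac1{s+1}$. Letting $\cm\to0$ gives the lower bound in Theorem~\ref{thm:main}(b).

\subsubsection{Strict loss for $2\le s\le K-2$}
In \eqref{eq:L1} with $n=K$, we may condition on $K\in\cA$. By symmetry among the other nodes, $\E g$ is the probability that the smallest element of $(\cA\cup\cP)\setminus\{K\}$ is not in $\cA$. With $U=\min\cP$, this reads
\[
L_1(j,s,K)=\E\Big[\binom{K-j}{U}\Big/\binom{K-1}{U}\Big].
\]
Thus $L_1(j,s,K)$ is convex and nonincreasing in $j$.

Take $\mu=2$. By Lemma~\ref{lem:count}, a weakly symmetric scheme with $K$ solvers has $T\ge\csh L_1(2,s,K)+\cre sQ/K$. If $\cre sQ\ge\csh K(K-1)$, then a scheme with fewer solvers spends at least this much in the Reduce phase alone. For suitably divisible $Q$ and small $\cm$, the scheme of Section~\ref{sec:pert} with $r=2$ is strictly faster. Hence $T^*(s)<\TW(s)$.

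\subsubsection{No loss for $s\ge K-1$}
For $s=K$ there is only one assignment. For $s=K-1$, let $\pi_k$ be the fraction of functions not assigned to Node $k$, so that $y=1-\min_k\pi_k$. Write $\pi$ as a convex combination of point masses and of the uniform vector, the latter with weight $K\min_k\pi_k$. These vectors describe the weakly symmetric assignments with $K-1$ and with $K$ solvers. With the placement fixed, $y$ and $\E g$ are the same convex combination of their values under these assignments. By Lemma~\ref{lem:count}, one of these assignments has $\cm p+\csh\E g+\cre Qy\le T$.

Average the placement over all permutations of the solvers of that assignment. This keeps $r$ and $\E g$ and does not increase $p$. The load $\E g$ is now achievable. Files stored only on solvers are shuffled by CDC. For the files stored on the helper and on $h$ of the $s$ solvers, each solver lacks a fraction $1-h/s=g(h+1,h)$ of the values, and the helper sends that many parity symbols of an MDS code, as in \cite{Cao}. Thus $\TW(s)\le T$, and the proof of Theorem~\ref{thm:strict} is complete.

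\end{document}
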